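# OPTIMALITY OF RECURSIVE KERNEL ESTIMATORS OF DISTRIBUTION FUNCTIONS UNDER LIMITED STORAGE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a distribution function at one fixed point by an arbitrary recursion that has $W_n$ states after $n$ observations and must be accurate for all large $n$. At that point the density is bounded below and has pointwise Hölder smoothness $s>0$, with known constants. For $n\ll W_n\ll n^{(3s+1)/(2s+1)}$ we find the largest uniform second order gain in mean square error over the empirical distribution function, and show that a rounded recursive kernel estimator attains it. Both ends of the range are sharp: with fewer states the rate $1/n$ is lost, and with more states a strictly larger gain is possible. For $s\le1$ the kernel and the gain are explicit.

## 1. Introduction

Suppose that $X_1,X_2,\dots$ are drawn independently from a distribution function $F$ with density $f$. To avoid storing the sample, Isogai and Hirose [7] replaced the kernel estimator of Nadaraya [12] by

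$$F_n(x)=n^{-1}\sum_{j=1}^nK((x-X_j)/h_j),\tag{1.1}$$

where $K$ is the integral of a kernel $k$. They called an estimator recursive if it can be computed from its previous value and the new observation. For suitable bandwidths they showed that (1.1) and Nadaraya's estimator have the same mean square error to first order.

The empirical distribution function is also recursive and has the same first order error. The merit of (1.1) must therefore lie in the second order term. This leads us to ask whether (1.1) is the best use of the storage it occupies, or whether some other recursion, however irregular, has a better second order term.

Without limits on storage, the second order advantage of smoothing was studied by Reiss [14] and Falk [4], and Golubev and Levit [5] obtained second order minimax results. Hall and Patil [6] computed efficiencies of on-line kernel density estimators. Slaoui [16] optimized the step sizes and bandwidths of a generalization of (1.1). These last two papers compare recursions of a prescribed linear form.

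Arbitrary recursions appear in the theory of finite memory. Leighton and Rivest [10] treated the estimation of a probability by time-invariant machines. Braverman, Garg and Woodruff [1] and Braverman, Garg and Zamir [2] determined the order of the number of bits needed for coin problems when a clock is available. Quan and Lin [13] and Wu, Wang and Deng [18] bounded the risk of one-pass regression and mean estimation in terms of memory. We know of no earlier second order optimality result among all recursions with a given amount of storage.

We fix the point $x$ and assume that $f(x)\ge f_0>0$ and that, near $x$, $f(x+y)$ is within $L|y|^s$ of a polynomial of degree less than $s$. The constants are known, and accuracy is required for all large $n$. Let $W_n$ be the number of states at time $n$, and put $\kappa=(3s+1)/(2s+1)$. We prove the following.

* If $W_n=o(n)$, the maximal mean square error is not $O(1/n)$.
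* If $W_n=o(n^\kappa)$, no recursion guarantees a larger second order gain than (1.1) with a suitable kernel and bandwidths. A rounded form of (1.1) attains this gain as soon as $W_n/n\to\infty$.
* If $W_n/n^\kappa\to\infty$, a strictly larger gain can be guaranteed.

For $s=1$ the optimal kernel is $\frac43-\frac53|u|$ on $[-1,1]$, and the gain is $\frac13f_0^{4/3}L^{-2/3}n^{-4/3}$. Slightly more than $\log_2n$ bits suffice for this gain, and further bits are useless until there are $\frac43\log_2n-O(1)$ of them.

Section 2 sets up the problem and constructs the kernel. The attainable gains are computed in Section 3. Section 4 bounds what the states of a recursion can retain, and treats the case $W_n=o(n)$. Optimality is proved in Section 5.

## 2. Recursive estimators and the optimal kernel

This section introduces the competing recursions and the kernel to be used in (1.1).

We take $x=0$ and write $p=F(0)$ and $S_n=\sum_{j\le n}1(X_j\le0)$. Fix $s,L,f_0,\delta>0$ with $2f_0\delta<1$, and set

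$$\alpha=1/(2s+1),\qquad\rho=s\alpha,\qquad\kappa=1+\rho .$$

Note that $2\rho=1-\alpha$. Let $\mathcal F$ consist of the densities $f$ for which some polynomial $P$ of degree less than $s$ satisfies

$$P(0)\ge f_0,\qquad|f(y)-P(y)|\le L|y|^s\quad(|y|\le\delta).$$

Classes of this type go back to Sacks and Ylvisaker [15]. For an integer $s$, $\mathcal F$ contains every density with $f(0)\ge f_0$ and $|f^{(s)}|\le s!\,L$.

A *finite recursion* is a sequence

$$M_n=\phi_n(M_{n-1},X_n),\qquad T_n=T_n(M_n),$$

where $M_0$ is constant and $M_n$ takes values in a set of $W_n<\infty$ states. The maps are arbitrary Borel maps, and may depend on $n$ and on $\mathcal F$. For any sequence of estimators $T=(T_n)$ define

$$\Delta_n(T,f)=\frac{p(1-p)}n-E(T_n-p)^2,\qquad\Gamma(T)=\liminf_{n\to\infty}n^{1+\alpha}\inf_{f\in\mathcal F}\Delta_n(T,f).$$

Thus $\Gamma(T)$ is the normalized gain over $S_n/n$ that $T$ guarantees.

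Integrals without limits are over $(0,\infty)$. Let $\mathcal Q$ be the span of the monomials $u^i$ with $i$ odd and $i<s$. Let $\mathcal C$ be the convex set of functions $\Phi=Q+\kappa u^s\varsigma$ on $(0,\infty)$, with $Q\in\mathcal Q$ and $\varsigma$ a Borel function such that $|\varsigma|\le1$. Define

$$\mathcal A\Phi(u)=2s\int_1^\infty v^{-2s-1}\Phi(uv)\,dv,\qquad\bar g(u)=\int_0^1g(u\sigma^\alpha)\,d\sigma .$$

By Minkowski's inequality both operators are bounded on $L^2$. By Fubini's theorem,

$$\int g\,\mathcal A\Phi=2\rho\int\bar g\,\Phi\tag{2.1}$$

if $g,\Phi\in L^2$, and also if $g$ is bounded with bounded support and $\Phi\in\mathcal C$.

**LEMMA 2.1.** *Some $\Phi=Q+\kappa u^s\varsigma\in\mathcal C$ minimizes $\int(1-\mathcal A\Phi)^2$. The function $g=(1-\mathcal A\Phi)/2$ is absolutely continuous, $g(0)=\frac12$, and:*

(i) *$\varsigma=\operatorname{sgn}\bar g$ a.e. on $\{\bar g\ne0\}$;*

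(ii) *for some $u_*<\infty$, $g=\bar g=0$ and $\Phi=1$ a.e. on $(u_*,\infty)$;*

(iii) *$g$ and $\bar g$ are orthogonal to $\mathcal Q$.*

PROOF. The integral is finite for $\Phi=\min(\kappa u^s,1)$. We have $\mathcal Au^i=2s(2s-i)^{-1}u^i$ and $|\mathcal A(u^s\varsigma)|\le2u^s$. Hence the polynomials $Q$ in a minimizing sequence have bounded coefficients. Along a subsequence $Q$ converges and $\varsigma$ converges weak\* in $L^\infty$. Then $\mathcal A\Phi$ converges pointwise, and Fatou's lemma gives a minimizer.

Differentiation gives $ug'=s(\Phi-\mathcal A\Phi)$ a.e., which is $O(u^{\min(s,1)})$ near zero. So $g$ is locally absolutely continuous on $[0,\infty)$, with $g(0)=\frac12$. Since also $g=\bar g+\alpha u\bar g'$, we get

$$(\alpha/s)(u^2\bar g')'=2\bar g+\Phi-1\quad\text{a.e.}\tag{2.2}$$

By minimality and (2.1),

$$\int\bar g\,\Psi\le0\quad\text{whenever }\Psi\in L^2\text{ and }\Phi+\Psi\in\mathcal C.\tag{2.3}$$

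The choice $\Psi=\kappa u^s(\operatorname{sgn}\bar g-\varsigma)1(u\le R)$, with $R$ arbitrary, gives (i).

Take $u_0$ such that $|Q|+1\le\kappa u^s/2$ for $u\ge u_0$. By (i) and (2.2),

$$\operatorname{sgn}(\bar g)\,(u^2\bar g')'\ge s\kappa u^s/(2\alpha)\quad\text{a.e. on }\{u>u_0,\ \bar g\ne0\}.$$

If $\bar g\ne0$ and $\bar g\bar g'\ge0$ at some point beyond $u_0$, then $|\bar g|$ increases from there on, contrary to $\bar g\in L^2$. So $|\bar g|$ is nonincreasing on $(u_0,\infty)$. If it never vanished, the same inequality would eventually give $\bar g\bar g'>0$. Hence $\bar g=0$ beyond some $u_*\ge u_0$, and (ii) follows from (2.2).

For odd $i<s$ and small $\varepsilon$, both functions $\Psi=\pm\varepsilon u^i1(u\le u_*)$ are allowed in (2.3), because $|1-Q\mp\varepsilon u^i|\le\kappa u^s$ for $u>u_*$. Therefore $\int u^i\bar g=0$. Finally, $\int u^ig=(1-\alpha(i+1))\int u^i\bar g=0$. □

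The function $g$ is unique by strict convexity. Put

$$I=\frac1{2\rho}\int g^2,\qquad B=\int u^s|\bar g| .$$

By (2.1), (i) and (iii), $\int g(1-2g)=2\rho\kappa B$, so that

$$\int\bar g=\frac1{2\rho}\int g=2I+\kappa B.\tag{2.4}$$

Our kernel, bandwidths and constant are

$$k(u)=-g'(|u|),\qquad h_n=an^{-\alpha},\qquad a=\Big(\frac{\kappa f_0}{4BL^2}\Big)^{\alpha},\qquad\gamma_s=f_0a(2I+\kappa B).\tag{2.5}$$

**REMARK 2.1.** Let $s\le1$, so that $\mathcal Q=\{0\}$. Take $\Phi=\kappa u^s$ on $(0,1]$ and $\Phi=1$ beyond. Then

$$2g=1-2\kappa u^s+(2\kappa-1)u^{2s},\qquad2\bar g=(1-u^s)^2\qquad(u\le1),$$

and both functions vanish for $u>1$. Property (i) holds, so $\Phi$ is a minimizer by (2.1) and convexity. Hence $k(u)=s|u|^{s-1}\{\kappa-(2\kappa-1)|u|^s\}$ on $[-1,1]$, and

$$a=\Big\{\frac{(s+1)(3s+1)^2f_0}{4s^2L^2}\Big\}^{\alpha},\qquad\gamma_s=\frac{s^2f_0a}{(s+1)(2s+1)} .$$

This kernel is negative near $\pm1$. Its negative part removes the smoothing done at earlier steps, when the bandwidth was larger.

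## 3. Gains of the recursive kernel estimators

We now show that $\gamma_s$ can be attained with slightly more than $n$ states, and exceeded with slightly more than $n^\kappa$ states.

**LEMMA 3.1.** *Let $nT_n=S_n+\sum_{j\le n}\operatorname{sgn}(X_j)g_{nj}(|X_j|)$. Suppose that, for some constant $C$, each $g_{nj}$ is bounded by $C$, vanishes beyond $Ch_j$ and is orthogonal to $\mathcal Q$. Put*

$$A_n=\sum_j\int(g_{nj}-g_{nj}^2),\qquad B_n=\int y^s\Big|\sum_jg_{nj}(y)\Big|dy .$$

*Then, uniformly on $\mathcal F$, we have $n(ET_n-p)=O(n^\rho)$ and*

$$n^2\Delta_n(T,f)\ge2f(0)A_n-4L^2B_n^2-o(n^{2\rho}).$$

PROOF. The polynomials $P$ are bounded in $L^1(-\delta,\delta)$. Hence $f(0)$ is bounded on $\mathcal F$, and $|f(y)-f(0)|\le C'|y|^{s'}$ for $|y|\le\delta$, where $s'=\min(s,1)$. The finitely many $j$ with $Ch_j>\delta$ contribute $O(1)$ to all the sums below.

The $j$th summand $G=1(X_j\le0)+\operatorname{sgn}(X_j)g_{nj}(|X_j|)$ satisfies

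$$EG=p+O(h_j^{1+s'}),\qquad E[G(1-G)]=2f(0)\int(g_{nj}-g_{nj}^2)+O(h_j^{1+s'}).$$

Since $\operatorname{Var}G=EG(1-EG)-E[G(1-G)]$, we obtain

$$n^2\operatorname{Var}T_n=np(1-p)-2f(0)A_n+o(n^{2\rho}).$$

The odd part of $P$ lies in $\mathcal Q$, so

$$n|ET_n-p|=\Big|\int\sum_jg_{nj}(y)\{f(y)-f(-y)\}dy\Big|\le2LB_n+O(1).$$

Finally, $B_n=O(\sum_jh_j^{s+1})=O(n^\rho)$. □

For rounding we use the following form of Lyapunov's convexity theorem [3]. Given finitely many integrable functions $q_i$ on an interval and a Borel function $\vartheta$ with values in $[0,1]$, there is a Borel set $D$ with $\int_Dq_i=\int\vartheta q_i$ for all $i$.

**THEOREM 3.1.** *The estimator (1.1) with $k$ and $h_n$ from (2.5) satisfies $\Gamma\ge\gamma_s$. If $\overline W_n/n\to\infty$, a rounded form $T$ of it is a finite recursion with $\Gamma(T)\ge\gamma_s$ and $W_n\le\overline W_n$ for all large $n$.*

PROOF. The estimator (1.1) has the form in Lemma 3.1, with $g_{nj}(y)=g(y/h_j)$.

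Let $l_j$ be nondecreasing powers of two with $l_j\to\infty$. By Lyapunov's theorem there are functions $g_j$ that take values in $l_j^{-1}\mathbb Z$, vanish beyond $u_*$, are orthogonal to $\mathcal Q$ and satisfy $|g_j-g|\le1/l_j$. Define $T$ by $g_{nj}(y)=g_j(y/h_j)$. Then $nT_n$ is updated by adding a function of $X_n$, and it takes $O(nl_n)$ values. This number is at most $\overline W_n$ for large $n$ if $l_n$ grows slowly enough.

The following calculation covers both estimators. Since $\sum_{j\le n}h_j\sim nh_n/(2\rho)$, (2.4) gives $A_n\sim nh_n(I+\kappa B)$. Also,

$$\int y^s\Big|\sum_jg_{nj}(y)-n\bar g(y/h_n)\Big|dy=o(nh_n^{s+1}).\tag{3.1}$$

To see this, put $y=uh_n$ and $j=\lceil n\sigma\rceil$, and use dominated convergence. A multiple of $u^s1(u\sigma^\alpha\le u_*)$ is an integrable majorant, because $\alpha(s+1)<1$.

Thus $B_n\sim nh_n^{s+1}B$. Since $4L^2Bnh_n^{2s+1}=\kappa f_0$, Lemma 3.1 yields

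$$n^2\Delta_n\ge nh_n\{2f_0(I+\kappa B)-\kappa f_0B-o(1)\}=(\gamma_s-o(1))n^{2\rho}.\qquad\square$$

**THEOREM 3.2.** *If $\overline W_n/n^\kappa\to\infty$, some finite recursion has $\Gamma>\gamma_s$ and $W_n\le\overline W_n$ for all large $n$.*

PROOF. We add a second counter to the recursion $T$ of Theorem 3.1.

Choose $u_1>0$ with $\bar g\ge\frac14$ on $(0,u_1]$. By Lemma 2.1(i), on this interval

$$1-2g=\mathcal A\Phi=Q_1+2\kappa u^s+cu^{2s}\tag{3.2}$$

for some $Q_1\in\mathcal Q$ and $c\in\mathbb R$. By linear independence and Lyapunov's theorem, there is a function $\omega:(0,1]\to\{-1,1\}$ that is orthogonal to $\mathcal Q$ and to $u^{2s}$ and has $m=\int_0^1u^s\omega>0$. Put $\omega=0$ beyond $1$.

For $i\ge1$ let $\mathcal I_i=\{j:2^{i-1}<j\le2^i\}$, $\ell_i=u_1h_{2^{i+1}}$ and

$$C_i=\sum_{j\in\mathcal I_i}e_j,\qquad e_j=\operatorname{sgn}(X_j)\,\omega(|X_j|/\ell_i).$$

For $n\in\mathcal I_{i+1}$ set $T_n'=T_n+\theta C_i/n$, where $0<\theta\le\frac14$. Lemma 3.1 applies to $T'$. Up to $o(n^{2\rho})$, (3.2) shows that the added term increases $2f_0A_n$ by

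$$4\kappa f_0\theta m\ell_i^{s+1}\sum_{j\in\mathcal I_i}h_j^{-s}-O(\theta^2n^{2\rho}).$$

By (3.1) and the choice of $u_1$, it increases $B_n$ by $\theta m|\mathcal I_i|\ell_i^{s+1}+o(n^\rho)$. Up to $o(n^{2\rho})$, it therefore increases $4L^2B_n^2$ by

$$2\kappa f_0\theta m\ell_i^{s+1}|\mathcal I_i|h_n^{-s}+O(\theta^2n^{2\rho}).$$

For $j\in\mathcal I_i$ we have $j>n/4$, and so $2h_j^{-s}\ge2^\alpha h_n^{-s}$. Moreover, $|\mathcal I_i|\ge n/4$ and $\ell_i\ge u_1h_n/2$. Hence $\Gamma(T')>\gamma_s$ for a small fixed $\theta$.

It remains to store $C_i$ cheaply. Put $m_i=l_{2^{i-1}}$ and $q_i=\lceil m_i2^{i\rho}\rceil$. During $\mathcal I_i$, accumulate $C_i$ modulo $2q_i+1$. At the end of the block, take the representative in $[-q_i,q_i]$ and round it towards zero to a multiple of $2^{i\rho}/m_i$. Keep this number $\tilde C_i$ during $\mathcal I_{i+1}$, and use it in place of $C_i$. The number of states is $O(nl_n\cdot n^\rho l_n\cdot l_n^2)$, which is within the budget if $l_n$ grows slowly enough.

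Uniformly on $\mathcal F$, $C_i$ has mean $O(n^\rho)$ and variance $O(n^{2\rho})$. Its summands are independent and bounded, so $EC_i^4=O(n^{4\rho})$. Since

$$|\tilde C_i-C_i|\le2^{i\rho}/m_i+2|C_i|1(|C_i|>q_i),$$

we get $\|\tilde C_i-C_i\|_2=o(n^\rho)$.

This error is measurable with respect to $\mathcal E=\sigma(e_j:j\in\mathcal I_i)$. For $j\in\mathcal I_i$, the conditional mean given $e_j$ of the $j$th summand of $nT_n'$ is bounded, and is constant outside an event of probability $O(\ell_i)$. Together with the bias bound in Lemma 3.1, this gives

$$\|E[n(T_n'-p)\mid\mathcal E]\|_2=O(n^\rho).$$

Replacing $C_i$ by $\tilde C_i$ thus changes $n^2\Delta_n$ by $o(n^{2\rho})$. □

## 4. Information carried by the states

This section bounds the extent to which a finite recursion can respond to several functions of the data at once.

For a fixed $f$, let $\pi_j$ be the probability $P(M_{j-1}=m)$ evaluated at $m=M_{j-1}$. The first lemma is a discrete relative of Krylov's estimates for the distributions of stochastic integrals [9, Chapter 2]. We prove it by a coupling. The symbol $|\cdot|_1$ denotes the $\ell^1$ norm.

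**LEMMA 4.1.** *Let $Z=(Z^1,\dots,Z^d)$ be a function of $M_n$. For $j\le n$ and $k\le d$, let $|\eta_j^k|\le1$ and $E\eta_j^k(X_j)=0$. Let $D_j$ be the $d\times d$ matrix with $(k,l)$ entry $E[\eta_j^k(X_j)Z^l\mid M_{j-1}]$. Then*

$$\sum_{j=1}^nE\big(\pi_j|\det D_j|\big)^{1/d}\le e\,E|Z|_1 .$$

PROOF. Put $v_j(m)=E[Z\mid M_j=m]$, and let $U$ be uniform on $[-\frac12,\frac12]^d$. We construct states $\tilde M_j$ that have the same marginal laws as the $M_j$ but are correlated with $U$. Start with $\tilde M_0=M_0$.

Suppose that $\tilde M_{j-1}$ has been constructed. Consider a state $m$ of probability $\pi>0$, and let $D$ be the corresponding value of $D_j$. Given $\tilde M_{j-1}=m$, the vector $U$ has a density bounded by $1/\pi$.

If $\det D\ne0$, let $c_k$ be a conditional median of $(DU)_k$ and put $\epsilon_k=\operatorname{sgn}((DU)_k-c_k)$. Otherwise put $\epsilon_k=0$. In both cases $\epsilon_k$ has conditional mean zero. Given $U$ and $\tilde M_{j-1}=m$, draw $\tilde X_j$ from the density

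$$\Big(1+d^{-1}\sum_k\epsilon_k\eta_j^k\Big)f,$$

and set $\tilde M_j=\phi_j(m,\tilde X_j)$. Averaging over $U$ shows that $\tilde X_j$ has density $f$ given $\tilde M_{j-1}$. So $\tilde M_j$ has the law of $M_j$.

By the Markov property, the conditional mean of $U\cdot\{v_j(\tilde M_j)-v_{j-1}(m)\}$ given $\tilde M_{j-1}=m$ is

$$d^{-1}E\Big[\sum_k\epsilon_k(DU)_k\Bigm|m\Big].$$

This is zero if $\det D=0$, and equals $d^{-1}E[\,|DU-c|_1\mid m]$ otherwise. An $\ell^1$ ball of radius $r$ has volume $(2r)^d/d!$. Hence

$$P(|DU-c|_1\le r\mid m)\le(r/r_0)^d,\qquad r_0=\tfrac12(d!\,\pi|\det D|)^{1/d}.$$

The conditional mean is therefore at least $r_0/(d+1)$. Since $(d+1)^d\le e^dd!$, this is at least $(2e)^{-1}(\pi|\det D|)^{1/d}$.

Now sum over $j$, using $E[U\cdot v_0]=0$ and $E[U\cdot v_n(\tilde M_n)]\le\frac12E|Z|_1$. □

The entries of $D_j$ do not change if we condition on $X_1,\dots,X_{j-1}$ instead of $M_{j-1}$. We shall also use the following inequality. If $E\eta_j=0$, $E\eta_j^2\le\sigma^2$ and $R$ is a square integrable function of $X_1,\dots,X_n$, then

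$$\sum_{j=1}^nE\big(E[\eta_j(X_j)R\mid X_1,\dots,X_{j-1}]\big)^2\le\sigma^2ER^2.\tag{4.1}$$

It follows by applying the Cauchy–Schwarz inequality to the martingale differences of $R$.

Given a prior on $\mathcal F$, which may vary with $n$, let $\bar P$ and $\bar E$ refer to the joint law of $f$, the observations, and an independent index $J$ uniform on $\{1,\dots,n\}$. The next lemma says that a factor $\sqrt n$ of the states is used up in recording the estimate itself.

**LEMMA 4.2.** *Suppose that $\sup_{\mathcal F}E(T_n-p)^2=O(1/n)$ and $W_n=o(n^c)$ for some $c>0$. Suppose that the prior density of $p$ is bounded uniformly in $n$. Then $n^{c-1/2}\pi_J\to\infty$ in $\bar P$-probability.*

PROOF. Fix $\varepsilon,y,z>0$. For $\varepsilon n\le j-1<n$,

$$\begin{aligned}\bar P(\pi_j\le zn^{1/2-c})&\le\bar P(|T_{j-1}-p|>yn^{-1/2})+zn^{1/2-c}\sum_m\bar P(|T_{j-1}(m)-p|\le yn^{-1/2})\\&\le C/(\varepsilon y^2)+Czy\,n^{-c}W_{j-1}.\end{aligned}$$

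Average over $j$. Then let $n\to\infty$, $y\to\infty$ and $\varepsilon\to0$, in this order. □

**THEOREM 4.1.** *Every finite recursion with $W_n=o(n)$ satisfies*

$$\limsup_{n\to\infty}n\sup_{\mathcal F}E(T_n-p)^2=\infty .$$

PROOF. Suppose not. Let $f_p$ equal $f_0$ on $[-\delta,\delta]$, $p-f_0\delta$ on $[-\delta-1,-\delta)$, and $1-p-f_0\delta$ on $(\delta,\delta+1]$. Give $p$ a smooth density $\lambda$ with compact support in $(f_0\delta,1-f_0\delta)$. The score $\partial_p\log f_p$ is bounded by a constant $C_0$.

Apply Lemma 4.1 with $d=1$, $\eta_j=C_0^{-1}\partial_p\log f_p$ and $Z=\sqrt n(T_n-p)$. Integration by parts gives

$$C_0\bar E[\sqrt nD_J]=\int\lambda(p)\,\partial_pE_pT_n\,dp=1-\int\lambda'(p)(E_pT_n-p)\,dp\to1 .$$

On the other hand, Lemma 4.1 gives $\bar E[\sqrt n\pi_J\,|\sqrt nD_J|]=O(1)$. By Lemma 4.2, $\sqrt nD_J\to0$ in probability. By (4.1) this variable is bounded in $L^2$, so its mean tends to zero. This is a contradiction. □

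## 5. Optimality of the estimators

In this last section we prove that no recursion with $o(n^\kappa)$ states can exceed $\gamma_s$. We show that its state forgets the observations near zero. As a consequence, its conditional mean given those observations is asymptotically a sum like (1.1).

Let $T$ be a finite recursion with $W_n=o(n^\kappa)$, and suppose that $0<\gamma<\Gamma(T)$. In particular, $\sup_{\mathcal F}E(T_n-p)^2\le1/(4n)$ for large $n$. Fix an integer $\Lambda>1$ and then a large integer $A$. As $N\to\infty$ through the integers, write

$$h=h_N,\quad H=Ah,\quad w=2f_0H,\quad\nu=2f_0Nh,\quad\mu^2=\kappa/(2B).$$

By (2.5), $Lh^s/f_0=\mu\nu^{-1/2}$.

Call a function $\varphi$ on $(0,A]$ *admissible* if some $Q_0\in\mathcal Q$ satisfies $|\varphi-Q_0|\le u^s$ on $(0,A]$ and $|Q_0|\le u^s/2$ on $[A,\infty)$. The zero function is admissible, and so is the negative of an admissible function.

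Let $t_0$ be uniform on $[\frac12-A^{-1},\frac12+A^{-1}]$. Let $f_*$ be the density that equals $f_0$ on $[-\delta,\delta]$, is constant on each of $[-\delta-1,-\delta)$ and $(\delta,\delta+1]$, and gives mass $(1-w)t_0$ to $(-\infty,-H)$. Put $t=t_0+r\zeta$, where $r=LH^s/(8f_0)$ and $\zeta$ is independent of $t_0$ with density $\cos^2(\pi z/2)$ on $[-1,1]$. This prior is familiar from second order minimax theory [11]. Define

$$f(y)=\begin{cases}f_*(y)\,t/t_0,&y<-H,\\ f_0+Lh^s\operatorname{sgn}(y)\varphi(|y|/h),&|y|\le H,\\ f_*(y)\,(1-t)/(1-t_0),&y>H.\end{cases}$$

For large $N$ this density lies in $\mathcal F$, with $P(y)=f_0+Lh^sQ_0(y/h)$. Indeed, $|f-f_0|\le4f_0r=LH^s/2$ for $H<|y|\le\delta$. The prior density of $p$ is at most $A$. We denote the resulting joint law by $\bar P_\varphi$.

Let $\iota(y)=1(|y|\le H)$. For $0\le\tau\le\Lambda$ and $n=\lfloor\tau N\rfloor$, define

$$V_{N,\tau}=\frac{nT_n-S_n}{\sqrt\nu},\qquad Y_{N,\tau}=\frac1{\sqrt\nu}\sum_{j\le n}\{\operatorname{sgn}(X_j)\iota(X_j)-E\operatorname{sgn}(X_j)\iota(X_j)\},$$

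with $V_{N,0}=0$. Set

$$\gamma'=\gamma/(2f_0a),\qquad\varepsilon=5\pi/(\mu A^s)+3\sqrt{\Lambda/A}.$$

We take $A$ so large that $\varepsilon<1$.

**LEMMA 5.1.** *For admissible $\varphi$ and $0<\tau\le\Lambda$,*

$$\liminf_{N\to\infty}\bar E_\varphi[V_{N,\tau}Y_{N,\tau}-(1-\varepsilon)V_{N,\tau}^2]\ge\gamma'\tau^{2\rho}-\varepsilon .$$

*In particular, $\bar E_0V_{N,\tau}^2=O(1)$.*

PROOF. Drop the subscripts of $V$ and $Y$. We have

$$n^2\Delta_n/\nu=-EV^2-2\nu^{-1/2}E[V(S_n-np)].$$

With $\xi_t(y)=1(y<-H)-t\,1(|y|>H)$,

$$S_n-np=\sum_j\xi_t(X_j)+(\tfrac12-t)\sum_j(\iota(X_j)-w)-\tfrac12\sqrt\nu\,Y\quad\text{a.s.}$$

The score for $t$ is $\xi_t/(t(1-t))$. Given $t_0$, the prior density $\lambda$ of $t$ has Fisher information $\pi^2/r^2$. Integration by parts, at fixed $t_0$, gives

$$\Big|\bar E_\varphi\Big[V\sum_j\xi_t(X_j)\Big]\Big|=\Big|\bar E_\varphi\Big[V\,\frac{(t(1-t)\lambda)'}{\lambda}\Big]\Big|\le\Big(1+\frac\pi{4r}\Big)\|V\|_2 .$$

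Here $r\sqrt\nu=\mu A^s/8$. The second term of $S_n-np$ has $L^2$ norm at most $(A^{-1}+r)\sqrt{\Lambda A\nu}$. Thus, for large $N$,

$$\gamma n^{2\rho}/\nu\le\bar E_\varphi[VY-V^2]+\varepsilon\|V\|_2 .$$

The left side tends to $\gamma'\tau^{2\rho}$, and $\|V\|_2\le1+\|V\|_2^2$. The last assertion follows because $\bar E_0Y^2\le\Lambda A$. □

For a bounded function $b$ on $(0,\Lambda]\times(0,A]$, extended by zero, put

$$\mathbb G_N(b)=\nu^{-1/2}\sum_j\operatorname{sgn}(X_j)\,b(j/N,|X_j|/h).$$

The law of this process does not depend on $(t_0,t)$. The next lemma is the only place in this section where the bound on $W_n$ is used.

**LEMMA 5.2.** *Let $n=\lfloor\tau N\rfloor$ with $0<\tau\le\Lambda$, and let $b$ be supported in $(0,\tau]\times(0,A]$. If $\chi_N$ is a function of $(t_0,t,M_n)$ with $|\chi_N|\le1$, then*

$$\bar E_0\big[\chi_N\{e^{i\mathbb G_N(b)}-\bar E_0e^{i\mathbb G_N(b)}\}\big]\to0 .$$

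PROOF. We may assume that $\chi_N$ is real and $b\not\equiv0$. Write $e^{i\mathbb G_N(b)}=\prod_jz_j(X_j)$ and $c_j=Ez_j$. The identity

$$\prod_jz_j-\prod_jc_j=\sum_j\Big(\prod_{l<j}z_l\Big)(z_j-c_j)\prod_{l>j}c_l$$

bounds the expression in the lemma by $\sum_j\bar E_0|E[\chi_N(z_j-c_j)\mid M_{j-1}]|$. Here and below, inner expectations are taken at fixed $f$.

We have $|z_j-c_j|\le\|b\|_\infty\nu^{-1/2}(\iota+w)$ and $nw\asymp\nu$. Hence it is enough to show that

$$\sum_{j\le n}\bar E_0\big|E[\eta_j(X_j)\chi_N\mid M_{j-1}]\big|=o(\sqrt{nw})\tag{5.1}$$

for real functions with $|\eta_j|\le1$, $E\eta_j=0$ and $E|\eta_j|\le w$.

Apply Lemma 4.1 with $d=2$ and

$$\eta_j^1=1(\cdot\le0)-p,\qquad\eta_j^2=\eta_j,\qquad Z=(\sqrt n(T_n-p),\ \chi_N).$$

Put $\tilde D=\sqrt n\operatorname{diag}(1,w^{-1/2})D_J$. Lemma 4.1 gives

$$\bar E_0\big(n\sqrt w\,\pi_J|\det\tilde D|\big)^{1/2}=O(1).$$

Since $n\sqrt w\asymp n^{\kappa-1/2}$, Lemma 4.2 shows that $\det\tilde D\to0$ in probability.

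Now $Z^1=n^{-1/2}(S_n-np)+R$, where $R=\sqrt{\nu/n}\,V_{N,\tau}$. By Lemma 5.1, $\bar E_0R^2\to0$. Therefore (4.1) gives

$$\tilde D_{11}=p(1-p)+o_P(1),\qquad|\tilde D_{21}|\le\sqrt w+o_P(1),\qquad\bar E_0\tilde D_{12}^2\le1,\qquad\bar E_0\tilde D_{22}^2\le1 .$$

As $p(1-p)$ is bounded away from zero, $\tilde D_{22}\to0$ in probability, and hence in $L^1$. This is (5.1). □

Under $\bar P_0$, pass to a subsequence along which the $V_{N,\tau}$ with $\tau$ rational converge jointly in law with the $\mathbb G_N(b)$, for all step functions $b$ with rational values and breakpoints. Call the limits $V_\tau$ and $\mathbb G(b)$. Then $V_\tau\in L^2$. By the central limit theorem, $\mathbb G$ extends to a Gaussian white noise on $(0,\Lambda]\times(0,A]$.

**LEMMA 5.3.** *There are constants $d_\tau$ and a single function $\psi\in L^2((0,\Lambda]\times(0,A])$ such that, for all rational $\tau$,*

$$E[V_\tau\mid\mathbb G]=d_\tau+\mathbb G(\psi1_{(0,\tau]}),$$

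*where the indicator refers to the time variable.*

PROOF. Let $0<\tau<\tau'$ be rational and $n=\lfloor\tau N\rfloor$. The difference $V_{N,\tau'}-V_{N,\tau}$ depends only on $M_n$ and the later observations. Let $b'$ be a step function supported at times after $\tau$. Apply Lemma 5.2 to

$$\chi_N=E\big[\exp\{i\theta(V_{N,\tau'}-V_{N,\tau})+i\mathbb G_N(b')\}\bigm|t_0,t,M_n\big].$$

It shows that the pair consisting of $V_{\tau'}-V_\tau$ and the noise after $\tau$ is independent of the noise up to $\tau$.

The noise after $\tau'$ is independent of $V_\tau$, $V_{\tau'}$ and the earlier noise, since this holds for every $N$. Consequently $E[V_{\tau'}-V_\tau\mid\mathbb G]$ is measurable with respect to the noise in $(\tau,\tau']$. The same is true when $\tau=0$.

Expand $E[V_\tau\mid\mathbb G]$ in multiple Wiener integrals [8, Chapter 7]. For any rational partition of $(0,\tau]$, each kernel vanishes a.e. unless all its time arguments lie in one cell. Refining the partition shows that the kernels of order at least two are zero. The first order kernel is the restriction to $(0,\tau]$ of the one for $\tau=\Lambda$. □

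**THEOREM 5.1.** *Every finite recursion with $W_n=o(n^\kappa)$ satisfies $\Gamma(T)\le\gamma_s$.*

PROOF. Since $\gamma_s>0$, it suffices to prove $\gamma\le\gamma_s$ in the above setting.

Regard an admissible $\varphi$ as a function that is constant in time. The log likelihood ratio of $\bar P_\varphi$ to $\bar P_0$ for the first $\Lambda N$ observations is

$$\mu\mathbb G_N(\varphi)-\tfrac12\mu^2\Lambda\int_0^A\varphi^2+o_P(1).$$

By $L^2$ approximation, $\mathbb G_N(\varphi)$ can be included in the joint convergence. By Le Cam's third lemma [17, Theorem 6.6], the limit law under $\bar P_\varphi$ is the limit law under $\bar P_0$ multiplied by $\exp\{\mu\mathbb G(\varphi)-\frac12\mu^2\Lambda\int_0^A\varphi^2\}$. This adds the drift $\mu\varphi$ to $\mathbb G$ and leaves conditional laws given $\mathbb G$ unchanged.

For rational $\tau$, the limit $Y_\tau$ of $Y_{N,\tau}$ is the centred variable $\mathbb G(1_{(0,\tau]})$, and its second moment is the limit of the second moments. The function

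$$\frac{y^2}{4(1-\varepsilon)}-vy+(1-\varepsilon)v^2$$

is nonnegative. By Fatou's lemma, the inequality of Lemma 5.1 therefore holds for $(V_\tau,Y_\tau)$.

Write $\iint_\tau$ for integration over $(0,\tau]\times(0,A]$. Conditioning on $\mathbb G$ and using Jensen's inequality and Lemma 5.3, we get

$$\gamma'\tau^{2\rho}-\varepsilon\le\iint_\tau\psi-(1-\varepsilon)\Big\{\iint_\tau\psi^2+\Big(d_\tau+\mu\iint_\tau\psi\varphi\Big)^2\Big\}.$$

Average the inequalities for $\varphi$ and $-\varphi$, discard $d_\tau^2$, and put $\tilde\psi=(1-\varepsilon)\psi$. Then

$$(1-\varepsilon)(\gamma'\tau^{2\rho}-\varepsilon)\le\iint_\tau(\tilde\psi-\tilde\psi^2)-\mu^2\Big(\iint_\tau\tilde\psi\varphi\Big)^2.\tag{5.2}$$

By continuity, (5.2) holds for all $\tau\in(0,\Lambda]$ and all admissible $\varphi$, with the same $\tilde\psi$.

For $1\le\tau\le\Lambda$ choose $\varphi(u)=\kappa^{-1}\tau^{-\rho}\Phi(u\tau^\alpha)$, with $\Phi$ from Lemma 2.1. This is admissible when $A\ge u_0$. Since $z^2/(2c)\ge z-c/2$ for $c=\kappa B\tau^{2\rho}$, the right side of (5.2) is at most

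$$\iint_\tau\big[\tilde\psi(\sigma,u)\{1-\Phi(u\tau^\alpha)\}-\tilde\psi(\sigma,u)^2\big]\,d\sigma\,du+\tfrac12\kappa B\tau^{2\rho}.$$

Multiply by $\tau^{-1-2\rho}$ and integrate over $1\le\tau\le\Lambda$. Interchange the integrals, and maximize the resulting quadratic in $\tilde\psi(\sigma,u)$ separately at each $(\sigma,u)$. Define

$$q(R)=\frac{\int_0^\infty\big(\int_1^R\tau^{-1-2\rho}\{1-\Phi(u\tau^\alpha)\}\,d\tau\big)^2du}{4\int_1^R\tau^{-1-2\rho}\,d\tau}.$$

The times $\sigma\le1$ contribute at most $q(\Lambda)$ in total. By scaling and the identity $2\rho+\alpha=1$, a time $\sigma>1$ contributes at most $q(\Lambda/\sigma)/\sigma$. Hence

$$(1-\varepsilon)\Big(\gamma'\log\Lambda-\frac\varepsilon{2\rho}\Big)\le q(\Lambda)+\int_1^\Lambda q(R)\frac{dR}R+\tfrac12\kappa B\log\Lambda.\tag{5.3}$$

The right side does not depend on $A$. Letting $A\to\infty$, we may put $\varepsilon=0$.

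The function $1-\Phi$ is bounded and vanishes a.e. beyond $u_*$, so $q$ is bounded. Moreover,

$$\int_1^\infty\tau^{-1-2\rho}\{1-\Phi(u\tau^\alpha)\}\,d\tau=\frac{1-\mathcal A\Phi(u)}{2\rho}=\frac{g(u)}\rho .$$

Thus $q(R)\to I$ as $R\to\infty$. Divide (5.3) by $\log\Lambda$ and let $\Lambda\to\infty$. We obtain $\gamma'\le I+\kappa B/2$, that is, $\gamma\le\gamma_s$. □

Theorems 3.1 and 5.1 together answer the question of Section 1.

**COROLLARY 5.1.** *Let $\overline W_n/n\to\infty$ and $\overline W_n=o(n^\kappa)$. Among all finite recursions with $W_n\le\overline W_n$ for large $n$, the maximum of $\Gamma$ is $\gamma_s$. It is attained by the rounded form of (1.1) with the kernel and bandwidths (2.5).*

**REMARK 5.1.** (i) Let $s=1$. By Lemma 3.1, Nadaraya's estimator with the uniform kernel on $[-1,1]$ and bandwidth $(3f_0/(L^2n))^{1/3}$ has

$$\Gamma\ge\tfrac143^{1/3}f_0^{4/3}L^{-2/3}.$$

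The constant $\gamma_1=\frac13f_0^{4/3}L^{-2/3}$ is the fraction $(8/9)^{2/3}\approx0.92$ of this value. No recursion with $o(n^{4/3})$ states can recover any of the difference.

(ii) Theorems 4.1 and 3.2 show that the range in Corollary 5.1 cannot be extended to $\overline W_n=o(n)$ or to $\overline W_n/n^\kappa\to\infty$. We have not determined the best gain when $\overline W_n$ is of exact order $n$ or $n^\kappa$, or its value above $n^\kappa$.

## References

[1] Braverman, M., Garg, S. and Woodruff, D. P.: The coin problem with applications to data streams, *Proc. 61st IEEE Symp. Found. Comput. Sci.* (2020), 318–329.

[2] Braverman, M., Garg, S. and Zamir, O.: Tight space complexity of the coin problem, *Proc. 62nd IEEE Symp. Found. Comput. Sci.* (2021); ECCC Report TR21-083.

[3] Dvoretzky, A., Wald, A. and Wolfowitz, J.: Relations among certain ranges of vector measures, *Pacific J. Math.*, **1** (1951), 59–74.

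[4] Falk, M.: Relative efficiency and deficiency of kernel type estimators of smooth distribution functions, *Statist. Neerlandica*, **37** (1983), 73–83.

[5] Golubev, G. K. and Levit, B. Ya.: On the second order minimax estimation of distribution functions, *Math. Methods Statist.*, **5** (1996), 1–31.

[6] Hall, P. and Patil, P.: On the efficiency of on-line density estimators, *IEEE Trans. Inform. Theory*, **40** (1994), 1504–1512.

[7] Isogai, E. and Hirose, K.: Nonparametric recursive kernel estimators of distribution functions, *Bull. Inform. Cybernet.*, **26** (1994), 87–99.

[8] Janson, S.: *Gaussian Hilbert Spaces*, Cambridge Univ. Press, Cambridge, 1997.

[9] Krylov, N. V.: *Controlled Diffusion Processes*, Springer, New York, 1980.

[10] Leighton, F. T. and Rivest, R. L.: Estimating a probability using finite memory, *IEEE Trans. Inform. Theory*, **32** (1986), 733–742.

[11] Levit, B. Ya.: On the second order asymptotically minimax estimates, *Teor. Veroyatnost. i Primenen.*, **25** (1980), 561–576.

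[12] Nadaraya, E. A.: Some new estimates for distribution functions, *Theory Probab. Appl.*, **9** (1964), 497–500.

[13] Quan, M. and Lin, Z.: Optimal one-pass nonparametric estimation under memory constraint, arXiv:2208.08668 (2022).

[14] Reiss, R. D.: Nonparametric estimation of smooth distribution functions, *Scand. J. Statist.*, **8** (1981), 116–119.

[15] Sacks, J. and Ylvisaker, D.: Asymptotically optimum kernels for density estimation at a point, *Ann. Statist.*, **9** (1981), 334–346.

[16] Slaoui, Y.: The stochastic approximation method for estimation of a distribution function, *Math. Methods Statist.*, **23** (2014), 306–325.

[17] van der Vaart, A. W.: *Asymptotic Statistics*, Cambridge Univ. Press, Cambridge, 1998.

[18] Wu, Z., Wang, Z. and Deng, M.: The cost of working memory in streaming mean estimation, arXiv:2610.39540 (2026).
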